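# When Is Fixed Convex Geometry Decidable? A Sharp Threshold for Trace-Adaptive Spectral Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral optimizer applies one formula at every matrix width. We ask whether one can decide, from that formula, if the update is a convex subgradient at all widths. We work in exact arithmetic with odd matrix polynomials in $X=G/\|G\|_F$ whose coefficients are rational polynomials in the traces $\operatorname{tr}(X^\top X)^j$. The degree of this dependence on the traces gives a sharp threshold. For affine dependence, we give a decision procedure covering filters of every degree. For quadratic dependence, no procedure exists: one fixed formula with a single rational hyperparameter encodes the halting problem. Each hard instance is a gradient field. Either it comes from a unitarily invariant norm at every width, or it reverses singular-value order at some width and no positive rescaling repairs it. The first failing width has no computable bound. With higher-degree dependence, the hard instances can also approximate the polar factor to any prescribed accuracy on well-conditioned inputs of a prescribed width. The obstruction concerns exactness. A gradient rule that passes at width $d$ passes at all widths after adding an $O(1/d)$ multiple of $X$, and width-averaged normalization makes the question decidable in every degree.

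## 1 Introduction

Let $G=U\operatorname{diag}(s)V^\top$ be a gradient or momentum matrix. Analyses of idealized Muon (Jordan et al., 2024) rely on an identity of the form

$$Q(G)\in\partial N(G),\tag{1}$$

where $Q$ is the update and $N$ is a fixed norm. It underlies the constrained-optimization and implicit-bias interpretations of the method (Chen et al., 2025; Gronich & Vardi, 2026).

Anonymous (2026) asks which normalized spectral updates satisfy (1). After Frobenius normalization, a nonlinear odd polynomial with constant coefficients fails in dimension at least three. The same paper restores (1) for monotone Taylor filters by letting one coefficient depend affinely on traces of the input. This suggests classifying all updates built from matrix products and traces:

> *Given such a formula, can one determine whether it implements a fixed convex geometry at every width?*

At a single width this is a question in real algebra, so it is decidable. An optimizer, however, is meant to be reused as the model grows.

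We show that the classification extends through affine dependence on traces and cannot extend further (Table 1).

**Table 1: The boundary of classification.** The question is whether the displayed field is a convex subgradient at every width. The first three rows use Frobenius normalization.

| dependence of coefficients on traces | status | reference |
|---|---|---|
| none | only nonnegative multiples of $X$ pass | Anonymous (2026); Corollary 2 |
| affine | decidable | Theorem 3 |
| quadratic | undecidable, even at one fixed filter degree | Theorem 4 |
| any degree, width-averaged | decidable | Proposition 8 |

Both sides of the threshold come from multiplicities of singular values. In the affine case, an extremal spectrum needs at most one unbounded multiplicity, and one integer unknown can be eliminated. In the quadratic case, clusters of small singular values store several integers, and isolated singular values evaluate a Diophantine polynomial in them. The curvature between two tied singular values then reports the result.

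## 2 The Mathematical Object and the Decision Problem

For nonzero $G\in\mathbb R^{d\times d}$, put $r=\|G\|_F$, $X=G/r$, $x=s/r$, and

$$m_j=\operatorname{tr}(X^\top X)^j=\sum_i x_i^{2j},\qquad m=(m_2,\dots,m_k).$$

Thus $m_1=1$. We call $d$ the *width*. Rectangular matrices behave identically, with $d$ the shorter side.

A *rule* is a list $c_1,\dots,c_k\in\mathbb Q[m_2,\dots,m_k]$, independent of $d$. It defines

$$Q(G)=\sum_{j=1}^k c_j(m)\,X(X^\top X)^{j-1},\qquad q_i(s)=\sum_{j=1}^k c_j(m)\,x_i^{2j-1}.\tag{2}$$

The *degree* of the rule is the largest total degree of the $c_j$, where each $m_j$ has degree one. The *filter degree* is $2k-1$. Ordinary finite Newton–Schulz has degree zero. A composition of odd polynomial stages remains in the class when its coefficients depend polynomially on such traces of earlier stages.

A rule is *convex at width $d$* if some finite convex $\Psi$ on $\mathbb R^{d\times d}$ satisfies $Q(G)\in\partial\Psi(G)$ for all $G\ne0$. Our decision problem asks whether this holds for every $d$. This is the convex-field test of Anonymous (2026). That paper also considers a weaker test, which allows a positive scalar multiplier. Our negative results cover both tests, and our decision procedures concern the first.

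We use two classical results from logic. First, quantifier elimination over the reals is effective (Basu et al., 2006). Second, by the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set $\mathcal K$ of positive integers has an integer polynomial $D$ such that

$$a\in\mathcal K\iff D(a,n)=0\ \text{ for some } n\in\mathbb N^p\tag{3}$$

(Matiyasevich, 1993). Here $0\in\mathbb N$. After squaring, we may assume $D\ge0$.

## 3 Related Work

**Geometry of spectral updates.** Anonymous (2026) classifies one scalar filter with one shared normalizer and constructs the perspective norms that reappear in Corollary 2. Li & Tsuchiya (2026) obtain convex potentials for Newton–Schulz at an externally fixed scale. Topollai & Choromanska (2026) adapt the iteration to spectral estimates. Such methods motivate input-dependent coefficients, although we do not claim that they have the polynomial form (2).

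**Convexity under symmetry.** For a univariate polynomial $h$, the function $\operatorname{tr}h(A)$ is convex on symmetric matrices of all sizes exactly when $h$ is convex (Klep et al., 2014). Aguilar et al. (2021) construct norms from trace polynomials. Deciding convexity of general quartics is NP-hard (Ahmadi et al., 2013). For symmetric polynomials of fixed degree, the half-degree principle and its multisymmetric extension give tests whose cost is polynomial in the dimension (Timofte, 2003; Görlach et al., 2016). These principles bound the number of distinct coordinates. Theorem 3 must also control their multiplicities.

**Closest undecidability antecedents.** Acevedo et al. (2023, Theorem 6.2) prove that nonnegativity of trace polynomials in several symmetric matrices of all sizes is undecidable. They also show that normalized traces restore decidability, and Proposition 8 is the analogue of that observation. Their work follows Diophantine encodings of graph inequalities (Hatami & Norine, 2011; Blekherman et al., 2024). Our hardness theorem concerns convexity, uses one matrix, and multiplies at most two traces. Theorem 3 shows that this last restriction is optimal.

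**Classical ingredients.** Spectral lifting is due to Lewis (1995). Placing a nonnegativity problem inside a Hessian is the strategy of Ahmadi et al. (2013). Here the potential must also be symmetric and homogeneous, and every estimate must be independent of the width.

## 4 Compatibility: The Potential Is Forced

For a $C^2$ function $f$, a unit vector $x$, and $z\perp x$, define

$$\mathcal H_f(x,z)=\bigl(f(x)-x^\top\nabla f(x)\bigr)\|z\|^2+z^\top\nabla^2f(x)z.\tag{4}$$

Differentiating twice along $x+tz$ shows that this is the Hessian form of $s\mapsto\|s\|f(s/\|s\|)$ at $x$. The radial direction lies in the kernel of that Hessian.

We regard a polynomial $F(m)$ as a function of $x$. On such functions, $x^\top\nabla$ acts as $\mathcal E=\sum_{j\ge2}2j\,m_j\partial_j$.

**Lemma 1 (Compatibility and curvature).** *Given a rule, set $F=\sum_jc_jm_j$. The rule is convex at every width if and only if*

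$$c_1=(1-\mathcal E)F,\qquad c_j=2j\,\partial_jF\quad(j\ge2),\tag{5}$$

*and $\mathcal H_F(x,z)\ge0$ for all orthonormal pairs $x,z$ in all dimensions. Under (5), $Q=\nabla(rF)$, and the degree of the rule equals $\deg F$.*

*Proof.* A continuous selection of a convex subdifferential is a gradient. Integration along rays identifies its potential, up to a constant, as $\langle G,Q(G)\rangle=rF$. The gradient of $rF$ has the coefficients in (5). For $d>k$, the functions $x_1,m_2,\dots,m_k$ are algebraically independent on the sphere, by the Vandermonde determinant. Hence the coefficients must agree as polynomials. Convexity then gives $\mathcal H_F\ge0$.

Conversely, $\mathcal H_F\ge0$ makes $rF$ convex on segments of $\mathbb R^d$ that avoid zero, and continuity covers the remaining segments. Convexity and the gradient formula lift from absolutely symmetric functions to matrices (Lewis, 1995). Width one follows by restriction.

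Finally, $1-\mathcal E$ multiplies each monomial by an odd integer. It is therefore a bijection that preserves degree. □

We call a rule satisfying (5) a *gradient rule*. Every rational polynomial $F$ defines one.

**Corollary 2 (The first two degrees).** *A degree-zero rule is convex at every width exactly when $Q=cX$ with $c\ge0$. A gradient rule of degree at most one has potential*

$$r\Bigl(c+\sum_iR(x_i)\Bigr),\tag{6}$$

*where $R$ is an even polynomial divisible by $t^4$.*

Equation (6) is the perspective form in Anonymous (2026, Proposition 34), with a constant independent of the width.

## 5 A Decision Procedure for Affine Adaptation

For (6), define $\varphi$ by $\varphi(t^2)=tR'(t)-R(t)$, and put $\psi=2\varphi'$. Then $R''(t)=\psi(t^2)$. For orthonormal $x,z$, equation (4) becomes

$$\mathcal H_F(x,z)=c+\sum_iJ(v_i),\qquad v_i=(x_i,z_i)^\top,\qquad J(x,z)=\psi(x^2)z^2-\varphi(x^2).\tag{7}$$

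We call the $v_i$ *rows*. Orthonormality says that $\sum_iv_iv_i^\top=I_2$.

**Theorem 3 (Affine adaptation is decidable).** *There is an algorithm that decides whether a rule of degree at most one, with any filter degree, is convex at every width. For a gradient rule, it computes an integer $n_0$ such that convexity at every width is equivalent to*

$$c+nJ(v_0)+\sum_{i=1}^{n_0}J(v_i)\ge0\quad\text{whenever}\quad n\in\mathbb N,\quad nv_0v_0^\top+\sum_{i=1}^{n_0}v_iv_i^\top\preceq I_2.\tag{8}$$

*Proof sketch.* The infimum of (7) over all widths is attained once the constraint is relaxed to an inequality. A Lagrange multiplier bounds the number of distinct small rows. The main step shows that only one of them can be repeated. Two repeated rows would force two inflection points on a curve that has at most one. Quantifier elimination then reduces (8) to a question about one integer. Appendix A gives the complete proof.

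## 6 Undecidability for Quadratic Adaptation

**Theorem 4 (One hyperparameter encodes any enumerable set).** *Let $\mathcal K$ be a recursively enumerable set of positive integers. There are an integer $k$ and a polynomial $F_\theta\in\mathbb Q[\theta,m_2,\dots,m_k]$, of degree at most two in $m$, with the following properties. For each positive integer $a$, put $\theta=1/a$ and $Q_\theta=\nabla(rF_\theta)$.*

1. *At every width, $\frac12\|G\|_F\le\langle G,Q_\theta(G)\rangle\le\frac32\|G\|_F$.*
2. *If $a\notin\mathcal K$, then $Q_\theta$ is the gradient of a unitarily invariant norm at every width.*
3. *If $a\in\mathcal K$, then at every sufficiently large width some positive spectrum has $s_1>s_2$ and $q_1<q_2$. At those widths, no positive scalar function makes $Q_\theta$ a selection of a convex subdifferential.*

*Proof sketch.* Power sums of small singular values count the members of several clusters. This turns (3) into a polynomial inequality of high degree. We write that polynomial as a sum of univariate functions of linear forms, and store each form in the position of one isolated singular value. A univariate function of that position is a single trace, up to a high-order error. The result is a quadratic expression $\Pi(m)$ whose sign encodes (3).

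We then perturb the Frobenius norm so that its curvature along $e_1-e_2$, at two tied coordinates of prescribed size, is a positive multiple of $\Pi$ up to an error of the same high order. All other directions remain controlled, uniformly in the width. Appendix B gives the complete proof.

**Corollary 5 (The sharp threshold).** *Convexity at every width is decidable for rules of degree at most one. For rules of degree at most two it is $\Pi^0_1$-complete, already at one fixed filter degree. It remains undecidable in degree two if positive scalar multipliers are allowed.*

*Proof.* Take $\mathcal K$ to be the halting set. For membership in $\Pi_1^0$, note that failure can be found by checking (5) and then applying quantifier elimination to successive widths. □

### 6.1 Does accurate orthogonalization help?

The rules in Theorem 4 are perturbations of the normalized gradient. The same obstruction occurs among accurate orthogonalizers if higher degree is allowed.

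**Theorem 6 (Hard instances near the polar factor).** *Fix $\mathcal K$ as above, a width $d_0$, and $\ell,\varepsilon>0$. There is a rational polynomial $\widetilde F_\theta(m)$, not necessarily quadratic, whose gradient rules $\widetilde Q_\theta$ satisfy parts 2 and 3 of Theorem 4 and*

$$\|\widetilde Q_\theta(G)-UV^\top\|_F\le\varepsilon$$

*for all $\theta\in[0,1]$ and all nonzero $G\in\mathbb R^{d_0\times d_0}$ with $s_{\min}\ge\ell\|G\|_F$.*

Appendix C proves this by joining the family of Theorem 4 to a smooth approximation of the nuclear norm.

## 7 Finite-Width Tests and Width-Averaged Traces

For a gradient rule, let $\lambda_d$ be the minimum of $\mathcal H_F$ over orthonormal pairs in $\mathbb R^d$, and let $\lambda_\infty=\inf_d\lambda_d$. By Lemma 1, $Q+\lambda X$ is convex at every width exactly when $\lambda\ge-\lambda_\infty$.

**Proposition 7 (Approximate geometry is testable).** *There is a computable constant $C_F$ such that $0\le\lambda_d-\lambda_\infty\le C_F/d$ for $d\ge3$. Hence, if a gradient rule is convex at width $d$, then $Q+(C_F/d)X$ is convex at every width.*

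*Proof.* On orthonormal pairs, $\mathcal H_F$ is a polynomial in finitely many bounded sums $\sum_ix_i^{j}z_i^{l}$ with $j+l\ge4$. Given a pair of any width, keep its $n=\lfloor d/3\rfloor$ longest rows. Every other row has squared length at most $2/n$. The Gram matrix of those other rows is at most $I_2$, so it can be reproduced by $2n$ rows of squared length at most $1/n$. Either group contributes at most $4/n$ in absolute value to each sum. The replacement has at most $d$ rows, and a Lipschitz constant for the polynomial gives $C_F$. □

Thus $\lambda_\infty$ can be computed to any accuracy, although one cannot decide whether it is nonnegative.

**Proposition 8 (Width averaging restores decidability).** *In (2), use $X=\sqrt d\,G/\|G\|_F$ and $m_j=d^{-1}\operatorname{tr}(X^\top X)^j$. Then convexity at every width is decidable for rules of every degree.*

*Proof.* A bounded zero-homogeneous field $q$ is a convex subgradient selection exactly when it is monotone (Kushnir & Krishnamoorthy, 2024). Indeed, comparing $s$ with $ts'$ as $t\downarrow0$ gives $s^\top q(s)=\sup_{s'}s^\top q(s')$. By spectral lifting, it therefore suffices to test

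$$d^{-1}\bigl(q(s)-q(s')\bigr)^\top(s-s')\ge0.$$

The left side is a continuous semialgebraic function of finitely many moments of the uniform distribution on the pairs $(s_i,s_i')$. Carathéodory's theorem reproduces these moments with a computably bounded number of weighted pairs. Conversely, a strict violation by weighted pairs survives rounding the weights to rationals, so it occurs at some width. The test is thus a single first-order sentence. □

## 8 Implications for Analysis and Design

**Corollary 9 (No complete finite test).** *Take $\mathcal K$ to be the halting set in Theorem 4.*

1. *No computable function of $a$ bounds the first failing width of $Q_{1/a}$ for $a\in\mathcal K$.*
2. *No sound, mechanically checkable system of finite certificates covers all the rules $Q_{1/a}$ that are convex at every width.*
3. *The quadratic real polynomials $F(m_2,\dots,m_k)$ for which $rF$ is convex at every width form a convex cone that is not semialgebraic.*

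*Proof.* A bound in part 1 would decide $\mathcal K$ by finitely many quantifier eliminations. Certificates in part 2 would enumerate the complement of $\mathcal K$. If the cone were semialgebraic, the admissible $\theta$ would form a finite union of intervals and points. Then $\mathcal K$ would be finite or cofinite. □

A designer who needs a complete test for (1) can restrict to affine adaptation or use width averages. Outside those classes, Proposition 7 certifies every gradient rule with $\lambda_\infty>0$.

## 9 Limitations

All statements concern exact real arithmetic, no additive stabilizer, and the polynomial class (2). Undecidability requires unbounded width and an exact answer. The hard rules are constructed for the proof, and we do not estimate their filter degree. They are not deployed optimizers, and no training penalty follows from their existence.

We give no running-time bound in Theorem 3. We also do not settle decidability in degree one when a positive multiplier is allowed.

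## 10 Conclusion

For Frobenius-normalized polynomial updates, fixed convex geometry at every width is decidable when the coefficients are affine in the traces. It is undecidable once they are quadratic. In this hierarchy, the perspective family is the last level that admits an effective classification.

## A Complete proof for affine adaptation

The algorithm first checks (5) and rejects if it fails. If $\varphi=0$, it checks $c\ge0$. Otherwise $\varphi$ vanishes at zero to some finite order $\nu\ge2$.

### A.1 An extremal list of rows

For $\|v\|\le1$ we have $|J(v)|\le C\|v\|^4$. Define

$$J_*=\inf\Bigl\{\sum_iJ(v_i):\ \sum_iv_iv_i^\top\preceq I_2\Bigr\},$$

where the lists may be finite or countable. Any gap in the constraint can be filled with $2n$ rows of squared length at most $1/n$, at cost $O(1/n)$. Countable lists can first be truncated. By (7), the rule is therefore convex at every width exactly when $c+J_*\ge0$.

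The infimum is attained. To see this, order each list in a minimizing sequence by decreasing length, so that $\|v_i\|^2\le2/i$. Pass to a subsequence along which every row converges. The limit is feasible, and the costs converge because $|J(v_i)|\le4C/i^2$.

Delete the rows with $J\ge0$. Each remaining row has $x\ne0$, and we choose its sign so that $x>0$.

Now append two cost-free rows that fill the gap in the constraint, and one cost-free zero row. Some finite set of rows spans $\mathbb R^2$. On every finite set containing it, the Gram map is a submersion, and the rows minimize cost subject to their Gram matrix. There is consequently one symmetric multiplier $\Gamma=(\gamma_{ij})$, determined by the spanning rows, such that every original row satisfies

$$\nabla J(v)=-2\Gamma v.\tag{9}$$

Moving the zero row is a tangent direction to the constraint. The second-order necessary condition therefore gives $\Gamma\succeq0$.

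Suppose an original row occurs twice. Moving its copies in opposite directions is also tangent, and merging them into $\sqrt2v$ is feasible. Hence

$$\nabla^2J(v)+2\Gamma\succeq0,\qquad J(\sqrt2v)\ge2J(v),\qquad J(v)<0.\tag{10}$$

### A.2 At most one small row repeats

**Lemma 10 (One repeated row).** *There is $\delta>0$, depending only on $\varphi$, such that $\psi\psi'$ has no zero in $(0,2\delta]$ and the following holds. For every $\Gamma\succeq0$, at most one row $v=(x,z)$ with $0<x<\sqrt\delta$ satisfies both (9) and (10).*

*Proof.* Write $y=x^2$ and $\zeta=z/x$. All limits below are as $y\downarrow0$, uniformly in $\Gamma$ and in the row.

*The slope of a repeated row.* We have

$$J=y\psi(y)\bigl(\zeta^2-\beta(y)\bigr),\qquad \beta(y)=\frac{\varphi(y)}{y\psi(y)}\to\frac1{2\nu}.$$

Put $\Delta=\operatorname{sign}(\psi(y))\,(\zeta^2-\beta(y))$. The last inequality in (10) gives $\Delta<0$. The middle one gives

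$$\Bigl(\frac{\psi(2y)}{\psi(y)}-1\Bigr)\Delta\ge-o(1).$$

The ratio tends to $2^{\nu-1}>1$. Thus $\zeta^2\to1/(2\nu)$.

*The size of the multiplier.* Pair (9) with $v$. Since $(y\psi)'/\psi\to\nu$,

$$v^\top\Gamma v=-y\bigl[(y\psi)'\zeta^2-\psi/2\bigr]=o\bigl(y|\psi(y)|\bigr).$$

The second component of (9) is $(\Gamma v)_2=-\psi(y)z$. Cauchy–Schwarz for $\Gamma$ gives $\psi(y)^2y\zeta^2\le\gamma_{22}\,v^\top\Gamma v$. For small $\delta$, it follows that

$$\gamma_{22}\ge5|\psi(y)|>0.\tag{11}$$

With $w=\gamma_{22}+\psi(y)$, the same component gives $\zeta=-\gamma_{12}/w$. In particular $\gamma_{12}\ne0$, and $y$ determines the row.

*Two rows force two inflections.* Suppose there are two rows, with $0<y_1<y_2<\delta$. By (11), $w>0$ and $w\ge4|\psi|$ on $[0,y_2]$. Minimizing $J(v)+v^\top\Gamma v$ over $\zeta$ gives

$$g(y)=\gamma_{11}y-\varphi(y)-\gamma_{12}^2\,y/w.$$

Conditions (9) and (10) imply $g'(y_i)=0$ and $g''(y_i)\ge0$. Also $g'(0)=\det\Gamma/\gamma_{22}\ge0$.

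Use $u=\psi(y)$ as the variable, and write $\chi(u)=y\psi'(y)$. Then $g'(y)=\phi(u)$, where

$$\phi(u)=\gamma_{11}-\frac u2-\gamma_{12}^2\Bigl(\frac1w-\frac{\chi(u)}{w^2}\Bigr),\qquad w=\gamma_{22}+u.$$

Consider the slope of $\phi$ with respect to $|u|$. By the mean value theorem, it is nonpositive somewhere before the first row and zero somewhere between the rows. It is nonnegative at both rows. If $\phi''$ had at most one zero, it would therefore take positive, negative, and positive values in that order, which is impossible. So $\phi''$ has two distinct zeros between $0$ and $\psi(y_2)$. Differentiation shows that each satisfies

$$\chi''(u)\,w^2-\bigl(2+4\chi'(u)\bigr)w+6\chi(u)=0.\tag{12}$$

*There is at most one inflection.* Both $\chi(u)/u$ and $\chi'(u)$ tend to $\nu-1$. For small $|u|$, equation (12) has at most one solution $w\ge4|u|$. Indeed, two solutions would satisfy

$$\frac1{2|u|}\ge\frac1{w_1}+\frac1{w_2}=\Bigl|\frac{2+4\chi'}{6\chi}\Bigr|=\frac{2\nu-1+o(1)}{3(\nu-1)|u|},$$

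and the right side is larger than the left.

Denote this solution, where it exists, by $w(u)$. The function $w(u)-u$ is semialgebraic and independent of $\Gamma$. On a small one-sided interval at zero, it is nowhere defined, strictly monotone, or constant (van den Dries, 1998, Chapter 3). Shrink $\delta$ so that $\psi((0,\delta))$ lies in that interval.

The function takes the value $\gamma_{22}$ twice, so it is constant. Then $\phi''$ vanishes on an interval, which makes the rational function $y/(\gamma_{22}+\psi(y))$ a polynomial. This is impossible, because its denominator is nonconstant and does not vanish at zero. □

### A.3 The algorithm

For each rational $\delta$, the conclusion of Lemma 10 is a first-order sentence over the reals. Test $\delta=1,\frac12,\frac13,\dots$ until it holds.

The extremal list has at most $1/\delta$ rows with $y\ge\delta$. It has at most $3\deg\psi$ distinct rows with $y<\delta$, as the two cases of (9) show:

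- If $\gamma_{12}\ne0$, then $w\ne0$, $z=-\gamma_{12}x/w$, and
$$(\gamma_{11}-\psi/2)w^2-\gamma_{12}^2(w-y\psi')=0.$$
This equation has degree exactly $3\deg\psi$ in $y$.
- If $\gamma_{12}=0$, then either $z=0$ and $\psi=2\gamma_{11}$, or $\psi=-\gamma_{22}$ and $\psi'z^2=\psi/2-\gamma_{11}$. Since $\psi'\ne0$ on $(0,\delta)$, there are at most three such rows.

By Lemma 10, at most one of these small rows repeats. Its multiplicity is finite because $x>0$. Thus (8) is equivalent to $c+J_*\ge0$, with $n_0=1/\delta+3\deg\psi$.

Finally, let $n$ range over the nonnegative reals and eliminate the rows from the negation of (8). The result is a finite union of points and intervals with computable algebraic endpoints. One can decide whether it contains an integer. This proves Theorem 3. □

## B Complete proof for quadratic adaptation

Every auxiliary polynomial and parameter below is chosen once, independently of $a$ and of the width. These choices need not be effective, because the reduction only substitutes $\theta=1/a$ into the final polynomial.

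### B.1 Counting with power sums

For a finite real list $(y_i)$, write $p_l=\sum_iy_i^l$. Let $D\ge0$ be as in (3), with $p$ unknowns.

**Lemma 11 (A polynomial with a sign gap).** *There are a positive even integer $M$ and a rational polynomial $P(\theta,u,p_2,\dots,p_{2p+2})$ such that, for $\theta=1/a$:*

1. *If $a\notin\mathcal K$, then $P\ge(\theta u)^M$ for every real $u$ and every finite real list.*
2. *If $a\in\mathcal K$, there is a finite list $t_i\ge0$ such that $P=-(\theta u)^M$ at $y_i=ut_i$, for every $u$.*

*Proof.* Let $E(t)=\prod_{l=0}^p(t-l)^2$. For $1\le j\le p$, let $H_j$ be the polynomial of degree at most $2p+1$ with $H_j(l)=\delta_{jl}$ and $H_j'(l)=0$ for $0\le l\le p$. Comparing orders at the zeros of $E$ and at infinity gives

$$\operatorname{dist}\bigl(H_j(t),\{0,1\}\bigr)\le CE(t)\qquad(t\in\mathbb R).$$

For a list $(t_i)$, put $n_j=\sum_iH_j(t_i)$ and $e=\sum_iE(t_i)$. Then $n$ lies within $O(e)$ of some $\bar n\in\mathbb N^p$. By the mean value theorem, a sufficiently large integer $C_1$ gives

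$$P_0:=2D(a,n)-1+C_1e\,\bigl(1+a^2+\|n\|^2+e^2\bigr)^{\deg D}\ \ge\ 2D(a,\bar n)-1.$$

If $a\notin\mathcal K$, then $P_0\ge1$. If $D(a,n)=0$ with $n\in\mathbb N^p$, the list containing $n_j$ copies of $j$ gives $P_0=-1$.

Substitute $t_i=y_i/u$ and $a=1/\theta$. Since $t^2$ divides $E$ and every $H_j$, the quantities $e$ and $n_j$ are linear combinations of the $p_l/u^l$ with $l\ge2$. For large even $M$, the expression $P=(\theta u)^MP_0$ is a polynomial. Continuity covers $u=0$. □

### B.2 Lowering the degree to two

Put $\mathbf w=(u,p_2,\dots,p_{2p+2})$. Powers of rational linear forms span the polynomial ring, so

$$P(\theta,\mathbf w)=\sum_{j=1}^Lf_j\bigl(\theta,\ell_j(\mathbf w)\bigr)\tag{13}$$

for some rational linear forms $\ell_j$ and rational polynomials $f_j$.

Choose distinct positive rationals $\nu_0,\dots,\nu_L$ and $\nu_*=t_*^2$, with $t_*>0$ rational and $2\nu_*+\sum_j\nu_j<1$. They may be as small as we wish. These numbers and $0$ are the *nodes*. Partition $[0,1]$ into *cells* by assigning each point to a nearest node.

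For a unit vector $x$, put $y_i=x_i^2$. Call $x$ *regular* if exactly two of the $y_i$ lie in the cell of $\nu_*$ and exactly one lies in the cell of each $\nu_j$. Define

$$\pi(y)=\prod_{\text{nodes }\nu}(y-\nu),\qquad T(x)=\sum_i\pi(y_i)^{2M+2}.$$

Then $0\le T\le1$, and $T$ is a linear combination of traces $m_j$ with $j\ge2$.

**Lemma 12 (A quadratic trace inequality).** *There is a rational polynomial $\Pi_\theta(m)$, of degree at most two in $m$, such that for $\theta=1/a$:*

1. *If $a\notin\mathcal K$, then $\Pi_\theta\ge T$ at regular unit vectors, and $\Pi_\theta\ge T+1$ at all other unit vectors.*
2. *If $a\in\mathcal K$, there are regular positive unit vectors with $x_1=x_2=t_*$, with $\Pi_\theta<0$, and with $T/|\Pi_\theta|$ arbitrarily small. All their $y_i$ are less than twice the largest node.*

*Proof.* We first use sums $\sum_i\phi(y_i)$ in which $\phi$ is a rational polynomial on each cell and is divisible by $y^2$ on the cell of zero. Such sums are bounded independently of the width, because $|\phi(y)|\le Cy$.

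For a polynomial $g$, let $[g]_j$ be the sum of $g(y_i-\nu_j)$ over the cell of $\nu_j$. Define $[g]_*$ in the same way. Put $u_j=[\mathrm{id}]_j$, let $p_l$ be the power sums over the cell of zero, and set $\mathbf w=(u_0,p_2,\dots,p_{2p+2})$. With $e_j=u_j-\ell_j(\mathbf w)$, define

$$\widehat\Pi=\bigl[(\theta\,\cdot)^M\bigr]_0\sum_{j=1}^L\bigl[f_j(\theta,\cdot)\bigr]_j+\Lambda\Bigl(\sum_{j=1}^Le_j^2+\sum_{j=0}^L([1]_j-1)^2+([1]_*-2)^2\Bigr).$$

This is quadratic in the permitted sums. Its first term is bounded for $\theta\in[0,1]$. For a large integer $\Lambda$, we therefore have $\widehat\Pi\ge1$ at every vector that is not regular.

At a regular vector, the first term equals $\sigma\sum_jf_j(\theta,u_j)$, where $\sigma=(\theta u_0)^M\ge0$. By (13), the sum differs from $P(\theta,\mathbf w)$ by at most $C\|e\|$. If $a\notin\mathcal K$, Lemma 11 gives

$$\widehat\Pi\ge\sigma^2-C\sigma\|e\|+\Lambda\|e\|^2\ge0$$

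once $\Lambda\ge C^2/4$.

Next replace each piecewise polynomial $\phi$ by its Hermite interpolant, matching derivatives through order $2M+1$ at every node. The interpolant is rational and divisible by $y^2$. It differs from $\phi$ by at most $C\pi(y)^{2M+2}$ on $[0,1]$. Interpolation is linear, so it preserves polynomial dependence on $\theta$. We obtain a polynomial $\Pi^\sharp_\theta(m)$, of degree at most two in $m$, with

$$|\Pi^\sharp_\theta-\widehat\Pi|\le C_2T$$

for some integer $C_2$. Then $\Pi_\theta=\Pi^\sharp_\theta+(C_2+1)T$ satisfies part 1.

For part 2, take the list $(t_i)$ from Lemma 11 and a small $u>0$. Let $\mathbf w$ be the corresponding vector of $u$ and power sums. Use the squared coordinates

$$\nu_*,\quad\nu_*,\quad\nu_0+u,\quad\bigl(\nu_j+\ell_j(\mathbf w)\bigr)_{j=1}^L,\quad(ut_i)_i.$$

They lie within $O(u)$ of their intended nodes, and their sum is less than one. At this list, $\widehat\Pi=-(\theta u)^{2M}$ and $T=O(u^{2M+2})$. Hence $\Pi_\theta<0$ for small $u$, and $T/|\Pi_\theta|\to0$.

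Finally, divide the remaining squared length among $n$ equal coordinates. For large $n$ they lie in the cell of zero and change $\Pi_\theta$ and $T$ by $O(1/n)$. □

### B.3 Turning the sign into curvature

Choose smooth functions $\kappa_2,\kappa_3$, supported in $(-1,1)$, such that near zero

$$\kappa_2(u)=-u^2/2+u^4/12,\qquad\kappa_3(u)=-u^3/6,$$

and such that $1+\kappa_2''(u)\ge c_0\min\{1,u^2\}$ everywhere, for some $c_0>0$.

To construct $\kappa_2''$, multiply $-1+u^2$ by a narrow even cutoff with values in $[0,1]$. Then cancel its zeroth and first moments on $[0,1]$ with a small even correction supported in $\frac12<|u|<1$. Integrating twice from zero gives $\kappa_2$.

Let $\eta,\epsilon$ be small positive rationals. Take $\epsilon<t_*/2$ so small that $t^2$ lies in the cell of $\nu_*$ whenever $|t-t_*|\le\epsilon$. For $l=2,3$, put

$$\psi_l(t)=\epsilon^l\kappa_l\Bigl(\frac{|t|-t_*}{\epsilon}\Bigr),\qquad S_l(x)=\sum_i\psi_l(x_i).$$

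Let $W=(1-\mathcal E)^{-1}\Pi_\theta$, which has degree at most two in $m$. Its Hessian in $x$ is $\operatorname{diag}(\gamma(x_i))$ plus products of gradients of traces, where

$$\gamma(t)=\sum_{j\ge2}2j(2j-1)\,\partial_jW(m)\,t^{2j-2}.$$

Define

$$\alpha=1+\eta\gamma(t_*),\qquad\beta=2t_*\alpha+\eta\gamma'(t_*),\qquad f=1+\eta W+\alpha S_2+\beta S_3.\tag{14}$$

Both $\alpha$ and $\beta$ are affine in $m$.

**Lemma 13 (Curvature reads the sign).** *One can fix $\eta$ and then $\epsilon$, both arbitrarily small, so that for every $\theta=1/a$:*

1. *If $a\notin\mathcal K$, then $\mathcal H_f(x,z)\ge\eta T(x)\|z\|^2$ for all unit $x$ and all $z\perp x$, at every width.*
2. *If $x$ is regular and $x_1=x_2=t_*$, then $\mathcal H_f(x,e_1-e_2)=2\eta\Pi_\theta$.*

*Proof.* By evenness, assume $x\ge0$. Implied constants are independent of $\eta$, $\epsilon$, $\theta\in[0,1]$, and the width.

Let $I$ be the set of indices with $y_i$ in the cell of $\nu_*$. Its size is at most $2/\nu_*$. Put

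$$\rho_i=\min\Bigl\{1,\frac{|x_i-t_*|}\epsilon\Bigr\},\qquad\|z\|_\rho^2=\sum_i\rho_i^2z_i^2,\qquad\varrho^2=\sum_{i\in I}\rho_i^2.$$

Let $\xi_i=x_i-t_*$ when $|x_i-t_*|<\epsilon$, and let $\xi_i=0$ otherwise. Write $\Xi=\sum_i\xi_i$. Note that $|\xi_i|\le\epsilon\rho_i$ and $|x_i-t_*|\le\rho_i$, and that $\rho_i=1$ outside $I$.

*Products of gradients.* Let $\phi$ be $\psi_2$, $\psi_3$, or one of the finitely many monomials $t^{2j}$ in use. Then

$$\Bigl|\phi'(x_i)-\frac{\phi'(t_*)}{t_*}x_i\Bigr|\le Cx_i\rho_i.$$

Since $z\perp x$, Cauchy–Schwarz gives $\bigl|\sum_i\phi'(x_i)z_i\bigr|\le C\|z\|_\rho$. Every product of two such sums in $z^\top\nabla^2f\,z$ carries a factor $\eta$, by (14). Their total is $O(\eta)\|z\|_\rho^2$.

*The remaining terms.* Taylor's formula gives

$$\begin{aligned}
S_2,\ S_3,\ x^\top\nabla S_3&=O(\epsilon\varrho^2),&\qquad x^\top\nabla S_2&=-t_*\Xi+O(\epsilon\varrho^2),\\
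\psi_3''(x_i)&=-\xi_i+O(\epsilon\varrho^2),&\qquad\gamma(x_i)&=\gamma(t_*)+\gamma'(t_*)\xi_i+O(\rho_i^2).
\end{aligned}$$

Substitute these into (4), using $(1-\mathcal E)W=\Pi_\theta$ and the definitions of $\alpha$ and $\beta$. The result is

$$\mathcal H_f=\eta\Pi_\theta\|z\|^2+\alpha\sum_i\bigl(1+\psi_2''(x_i)\bigr)z_i^2+O(\eta)\|z\|_\rho^2+Z,\tag{15}$$

where

$$Z=\alpha t_*\sum_i(\Xi-2\xi_i)z_i^2+O(\epsilon)\varrho^2\|z\|^2.$$

In the setting of part 2, every term of (15) after the first vanishes. This proves part 2.

For part 1, recall that $1+\psi_2''(x_i)\ge c_0\rho_i^2$. Fix $\eta$ so small that

$$\mathcal H_f\ge\eta\Pi_\theta\|z\|^2+\tfrac12c_0\|z\|_\rho^2-|Z|.\tag{16}$$

*Vectors that are not regular.* Here $\Pi_\theta\ge T+1$ and $|Z|\le C\epsilon\|z\|^2$. The claim follows once $C\epsilon\le\eta$.

*Regular vectors.* Label the coordinates so that $I=\{1,2\}$. Orthogonality gives

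$$t_*(z_1+z_2)=-\sum_{i\le2}(x_i-t_*)z_i-\sum_{i>2}x_iz_i,$$

and hence $|z_1+z_2|\le C\|z\|_\rho$. We also have $\rho_2|z_1|\le\rho_2|z_2|+|z_1+z_2|$, and likewise with the indices exchanged. Therefore

$$\varrho\,(|z_1|+|z_2|)\le C\|z\|_\rho,\qquad\varrho^2\|z\|^2\le C\|z\|_\rho^2.$$

The first two indices contribute

$$(\xi_2-\xi_1)(z_1-z_2)(z_1+z_2)=O(\epsilon)\|z\|_\rho^2$$

to the sum in $Z$. The other indices have $\rho_i=1$ and also contribute $O(\epsilon)\|z\|_\rho^2$. Thus $|Z|\le C\epsilon\|z\|_\rho^2$. Choose $C\epsilon\le c_0/2$, and apply (16) with $\Pi_\theta\ge T$. □

### B.4 Polynomial replacement and completion

The functions $\psi_l(\sqrt y)$ are smooth on $[0,1]$ and have rational Taylor coefficients at every node. Hermite interpolation gives

$$\psi_l(\sqrt y)=A_l(y)+\pi(y)^{2M+4}B_l(y),$$

where $A_l$ is a rational polynomial divisible by $y^2$ and $B_l$ is smooth. Approximate $B_l$ in $C^2[0,1]$ by a rational polynomial. For any $\delta>0$, this produces an even rational polynomial $\widetilde\psi_l$, divisible by $t^4$, with

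$$\bigl|(\widetilde\psi_l-\psi_l)^{(j)}(t)\bigr|\le\delta\,\pi(t^2)^{2M+2}\qquad(j=0,1,2;\ |t|\le1).$$

Let $F_\theta$ be (14) with $\widetilde\psi_l$ in place of $\psi_l$. It is a rational polynomial in $\theta$ and $m$, of degree at most two in $m$. The value, gradient, and Hessian of each $S_l$ change by at most $\delta T$. For small $\delta$, we thus have

$$|\mathcal H_{F_\theta}-\mathcal H_f|\le\tfrac12\eta T\|z\|^2.\tag{17}$$

On unit vectors, $F_\theta=1+O(\eta+\epsilon+\delta)$ for $\theta\in[0,1]$. Euler's identity gives $\langle G,Q_\theta(G)\rangle=rF_\theta$, which proves part 1 of Theorem 4.

If $a\notin\mathcal K$, then Lemma 13 and (17) give

$$\mathcal H_{F_\theta}(x,z)\ge\tfrac12\eta T(x)\|z\|^2.\tag{18}$$

By Lemma 1, $rF_\theta$ is convex. It is also positive off zero, one-homogeneous, and unitarily invariant, so it is a norm. This proves part 2.

If $a\in\mathcal K$, use a vector from part 2 of Lemma 12 with $T<|\Pi_\theta|$. For $z=e_1-e_2$,

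$$\mathcal H_{F_\theta}(x,z)\le2\eta\Pi_\theta+\eta T<\eta\Pi_\theta<0.\tag{19}$$

Since $q_1(x)=q_2(x)$, the spectrum $s=x+tz$ has $s_1>s_2$ and $q_1<q_2$ for small $t>0$. This persists when sufficiently small positive coordinates are appended.

The final step is the transposition argument of Anonymous (2026, Corollary 13). Let $s'$ exchange the first two coordinates of $s$. For any multipliers $b,b'>0$,

$$\langle bq(s)-b'q(s'),\,s-s'\rangle=(b+b')(s_1-s_2)(q_1-q_2)<0.$$

No convex subdifferential contains such a pair. This proves part 3 and completes the proof of Theorem 4. □

## C Hard instances that orthogonalize

**A smooth norm near the nuclear norm.** Let $0<\delta<1/100$. Choose an even polynomial $Y$, divisible by $t^4$, such that $Y''>0$ off zero and

$$Y(t)\ge(1-\delta)|t|-1/d_0\quad(t\in\mathbb R),\qquad Y(t)\le|t|\quad(|t|\le1/\delta).$$

To obtain $Y$, take a continuous nonnegative even bump, supported in $0<|t|<1/d_0$, with integral $1-\delta/2$ over $t>0$. Approximate it uniformly on $[-1/\delta,1/\delta]$ by $t^2$ times an everywhere positive even polynomial, and integrate twice from zero.

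Define

$$N_1(s)=\delta r+\inf_{\lambda>0}\lambda\Bigl(1+\sum_iY(s_i/\lambda)\Bigr).$$

The second term is an Amemiya norm (Hudzik & Maligranda, 2000). Thus $N_1$ is a norm at every width, and its tangential Hessian on the unit sphere is at least $\delta$.

Let $\mathcal C$ be the closure of the set of attained trace vectors. It is compact, and its points are the trace vectors of sequences with $\sum_ix_i^2\le1$. Wherever $m_2>0$, the minimizing $\lambda$ is unique and nondegenerate. By the implicit function theorem, $N_1/r$ is locally the restriction to $\mathcal C$ of a smooth function of finitely many traces.

At width $d_0$, the bounds on $Y$ give

$$(1-\delta)\|s\|_1\le N_1(s)\le\|s\|_1+2\delta r,$$

where the upper bound uses $\lambda=\delta r$. As $\delta\to0$, the gradient $\nabla N_1$ therefore tends to $(1,\dots,1)$, uniformly on compact subsets of the open orthant (Rockafellar, 1970, Theorem 25.7). Fix $\delta$ so that the error is at most $\varepsilon/2$ on the spectra in Theorem 6.

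At any width, taking $\lambda=m_2^{1/4}$ shows that $N_1\le\delta+Cm_2^{1/4}$ on the unit sphere. Choose $\mu>0$ such that $N_1\le1/16$ there whenever $m_2\le3\mu$.

**Joining the two functions.** Carry out Appendix B with every node smaller than $\mu$, and write $N_\theta=rF_\theta$. Let $\xi$ be a random variable with mean one and a smooth density compactly supported in $(\frac12,2)$. Put

$$\mathcal M(u,v)=\mathbb E\max\{u,\xi v\},\qquad N^*=\mathcal M(N_1,N_\theta/4)=rF^*_\theta(m).$$

On the open quadrant, $\mathcal M$ is smooth, convex, nondecreasing, and one-homogeneous. Its two partial derivatives sum to at least $1/2$. It equals the larger argument whenever that argument is at least twice the other.

On the unit sphere, $N_\theta/4$ lies in $[1/8,3/8]$. Hence $N^*=N_1$ at width $d_0$, and $N^*=N_\theta/4$ wherever $m_2\le3\mu$. If $a\notin\mathcal K$, the chain rule and (18) give

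$$\mathcal H_{F^*_\theta}\ge\tfrac12\min\{\delta,\eta T/8\}\,\|z\|^2\ge c_1T\|z\|^2\tag{20}$$

for a constant $c_1>0$.

**Returning to a polynomial.** Since $m_2\le\max_iy_i$, the function $T$ is bounded away from zero where $m_2\ge2\mu$. Define $B=(F^*_\theta-F_\theta/4)/T^3$ there, and set $B=0$ where $m_2\le3\mu$. The two definitions agree on their overlap. A partition of unity extends $B$ smoothly from $[0,1]\times\mathcal C$ to a surrounding box.

Choose a rational polynomial $\widetilde B$ within $\delta'$ of $B$ in $C^2$ on that box, and set

$$\widetilde F_\theta=F_\theta/4+T^3\widetilde B.$$

On $\mathcal C$, this differs from $F^*_\theta$ by $T^3(\widetilde B-B)$. The gradients and Hessians of the traces are bounded independently of the width. The gradient field therefore changes by $O(\delta')$, and its Hessian form changes by $O(\delta')T\|z\|^2$.

For small $\delta'$, the polar error at width $d_0$ is at most $\varepsilon$, and $\widetilde F_\theta$ is positive on $\mathcal C$. By (20), $r\widetilde F_\theta$ is then a norm at every width whenever $a\notin\mathcal K$.

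If $a\in\mathcal K$, the vectors of Lemma 12 have $m_2<2\mu$. By (19),

$$\mathcal H_{\widetilde F_\theta}(x,e_1-e_2)\le\eta\Pi_\theta/4+O(T).$$

This is negative once $T/|\Pi_\theta|$ is small enough. The order-reversal argument of Appendix B.4 now applies unchanged, which proves Theorem 6. □
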